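# Sweeps of the power-like iteration by polar decomposition can have an undecidable limit

Claude

*Autonomous unpublished manuscript*

**Abstract** A Tucker approximation can be improved two factors at a time by the power-like iteration of Dong, Jiang and Chu, who describe its dynamics for one pair of factors with fixed generic data. This paper shows that no effective description can cover all tensors once the iteration is swept over three pairs of factors. For each fixed number of inner steps, and also for exact inner solves, we construct an order-3 tensor with rational entries for which the limit of the rank-one sweeps, in exact arithmetic, cannot be decided from the rational starting point. The number of sweeps needed has no computable bound. From a uniformly random start, the mean distance to the limit value tends to zero at no computable rate. With one inner step, these are statements about the higher-order power method. The tensor is specially built and is not generic. The proof shows that, near a degenerate critical point, the direction of the error can follow the flow of a computing machine.

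## 1 Introduction

Let $W=[W_{ij}]$ be a positive semi-definite matrix with $p_2\times p_2$ blocks of size $p_1\times p_1$. For matrices $Q_1,Q_2$ with orthonormal columns, put $\mathcal A(Q_2)=\sum_{i,j}(Q_2Q_2^\top)_{ij}W_{ij}$ and $\mathcal B(Q_1)=[\langle Q_1,W_{ij}Q_1\rangle]$. Dong, Jiang and Chu [6] study the iteration

$$Q_1\leftarrow\operatorname{polar}(\mathcal A(Q_2)Q_1),\qquad Q_2\leftarrow\operatorname{polar}(\mathcal B(Q_1)Q_2),\tag{1}$$

where $\operatorname{polar}$ returns the orthonormal polar factor, and obtain convergence for generic $W$. The scheme is meant as the inner solver of a method for Tucker approximation. There $W$ is formed from the tensor and the frozen factors, and the active pair changes in turn. We ask how far the description of the dynamics can be extended to that method.

The simplest case suffices. Let $T$ be an order-3 tensor, regarded as a trilinear form, and seek a rank-one approximation with unit factors $v_1,v_2,v_3$. The objective is $\lambda=|T(v_1,v_2,v_3)|$. We consider starts with $\lambda\ne0$ and, after changing a sign, assume $T(v_1,v_2,v_3)>0$. Freezing one factor turns $T$ into a matrix $E$, with $W=\operatorname{vec}(E)\operatorname{vec}(E)^\top$. For the remaining pair $(a,b)$, the scheme (1) becomes

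$$v_a\leftarrow Ev_b/|Ev_b|,\qquad v_b\leftarrow E^\top v_a/|E^\top v_a|.\tag{2}$$

Fix $m\in\{1,2,\dots,\infty\}$. A *sweep* applies (2) $m$ times to each of the pairs $(1,2)$, $(3,1)$, $(2,3)$, in this order. For $m=\infty$ we pass to the limit, which exists because (2) is the power method for $E^\top E$. Let $\lambda_s$ be the objective after $s$ sweeps.

**Lemma 1** *The sequence $\lambda_s$ is nondecreasing, and its limit $\lambda_\infty$ belongs to a finite set that depends only on $T$.*

*Proof* An update $v\to v^+$ of one factor raises the objective by $\frac12\lambda^+|v^+-v|^2$, where $\lambda^+$ is the new value. Hence the increments tend to zero. For finite $m$, every accumulation point is therefore a critical point of $T$ on the product of spheres. For $m=\infty$, a sweep ends at a point that is critical in $v_2$ and $v_3$, and the next update is that of $v_1$, so the same conclusion holds. By the semialgebraic Sard theorem [2], there are finitely many critical values. □

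Much is known about these sweeps. For $m=1$, a sweep is two cycles of the higher-order power method [5]. That method converges for every tensor [19], with asymptotic rates given in [14], and the convergence can be sublinear [8]. Exact updates of two factors are studied in [9, 12], and a recent analysis for general multilinear rank is [15]. The optimal rank-one approximation is NP-hard to find [13], but it is computable by quantifier elimination [18]. For other ascent dynamics, exponential and doubly exponential running times are established in [7, 1].

We prove that, for every $m$, there is a rational tensor for which $\lambda_\infty$ cannot be computed from the start, even to a fixed accuracy (Theorem 1 and Corollary 1). Thus the convergence theorems admit no effective version valid for all tensors and starts, and predicting the method is harder than solving the approximation problem. Arithmetic is exact throughout. The tensor has a degenerate critical point, and we do not estimate its size. The result concerns the sweeps, not the iteration (1) with a fixed $W$.

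Several ingredients are borrowed. The simulation of a machine by two alternately relaxed registers is due to Branicky [3], and polynomial differential equations that do this appear in [10]. Such a flow is moved to a sphere in [4]. Proving universality by embedding arbitrary flows follows Tao [17]. A noncomputable basin of attraction for a purpose-built analytic system is given in [11]. The difficulty here is that the algorithm is prescribed and increases a polynomial on a compact manifold. The whole computation has to take place while the iterates approach a single point.

## 2 Basics

We first show that the sweeps can imitate the ascent of any rational quartic form with respect to a certain nonsymmetric metric. The following fact is used twice. A positive definite Hermitian matrix over $\mathbb Q$ or $\mathbb Q(i)$ equals $C^*C$ for a rectangular matrix $C$ over the same field. To see this, take an $LDL^*$ factorization and write each pivot as a sum of four rational squares.

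### 2.1 A family of tensors

Identify $\mathbb R^d$ with $\mathbb C^N\times\mathbb R$. Let $\Gamma$ multiply the complex coordinates by $(1+i)/2$ and the last coordinate by $1/2$, so that $\Gamma+\Gamma^\top=I$. Given a bilinear map $\mathbf h:\mathbb R^d\times\mathbb R^d\to\mathbb R^{d'}$, define a trilinear form by

$$T\big((1,u_1),(1,u_2),(1,u_3,\zeta)\big)=1+\langle u_1,\Gamma u_2\rangle+\langle u_2,\Gamma u_3\rangle+\langle u_3,\Gamma u_1\rangle+\langle\zeta,\mathbf h(u_1,u_2)\rangle.\tag{3}$$

Let $v^*$ be the triple of first coordinate vectors, where $\lambda=1$. Near $v^*$ we use the coordinates $U=(u_1,u_2,u_3,\eta)$ with $\eta=\zeta-\mathbf h(u_1,u_2)$. Consider

$$f:=\log\lambda=\log T-\tfrac12\log(1+|u_1|^2)-\tfrac12\log(1+|u_2|^2)-\tfrac12\log(1+|u_3|^2+|\zeta|^2).$$

Since $\langle\zeta,\mathbf h\rangle-\frac12|\zeta|^2=\frac12|\mathbf h|^2-\frac12|\eta|^2$, its expansion in $U$ has no cubic term:

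$$f(U)=-\tfrac12\langle U,HU\rangle+f_4(U)+O(|U|^5).\tag{4}$$

Here $f_4$ is a quartic form, $H$ is the identity on $\eta$, and $(HU)_1=u_1-\Gamma u_2-\Gamma^\top u_3$, with the other two components obtained cyclically.

On a coordinate where $\Gamma$ acts as $c$, the eigenvalues of $H$ are $0$ and $\frac32\pm\sqrt3\operatorname{Im}c>0$. Thus $H$ is positive semi-definite, and its kernel is the range of $\iota X:=(X,X,X,0)$. In particular, the principal blocks of $H$ belonging to one or two factors are positive definite. Expanding $\log(1+\frac32|X|^2)-\frac32\log(1+|X|^2)$ gives

$$f_4(\iota X)=-\tfrac38|X|^4+\tfrac12|\mathbf h(X,X)|^2.\tag{5}$$

### 2.2 Linear model

Apply a sweep of blockwise maximization to the function $-\frac12\langle U,HU\rangle+\langle\mathbf b,U\rangle$. The result has the form $U+R_0(\mathbf b-HU)$ for a rational matrix $R_0$. Put $\mathcal L=I-R_0H$.

**Lemma 2** *The range of $\iota$ has an $\mathcal L$-invariant complement $\mathcal E$ on which $\mathcal L$ has spectral radius less than one. Define $\Pi(\iota X+e)=X$ for $e\in\mathcal E$. Then $\Pi R_0=M\iota^\top$, where $M$ multiplies the complex coordinates by $\mu$ and the last coordinate by $\nu$, with*

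$$\mu=3-i-\frac{3(1-i)}{2^m-i},\qquad \nu=2-\frac{2}{4^m-1}.\tag{6}$$

*The fractions are zero if $m=\infty$. In all cases $\operatorname{Re}\mu>0$, $\operatorname{Im}\mu\neq0$ and $\nu>0$.*

*Proof* Take $\mathbf b=\iota\beta$. The variable $\eta$ is set to zero whenever the third factor is updated. Consider one of the other coordinates, on which $\Gamma=c$, and put $\rho=|c|^2$. For the active pair $(a,b)$, let $d_a,d_b$ be the differences of $u_a,u_b$ from the frozen variable. An inner step is

$$d_a\leftarrow cd_b+\beta,\qquad d_b\leftarrow\bar cd_a+\beta,$$

with fixed point $d_a^*=(1+c)\beta/(1-\rho)$, $d_b^*=(1+\bar c)\beta/(1-\rho)$. If the pair starts with $d_b=d_b^*+z$, it ends with $d_a=d_a^*+c\rho^{m-1}z$ and $d_b=d_b^*+\rho^mz$. The next pair freezes $b$ and has $a$ as its second index. Using $c+\bar c=1$, it starts with

$$z^+=d_a-d_b-d_b^*=-\frac{3\bar c\beta}{1-\rho}+c^2\rho^{m-1}z.$$

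This map is a contraction. Taking $\beta=0$ shows that the powers of $\mathcal L$ tend to zero modulo the range of $\iota$, on which $\mathcal L$ is the identity. This gives $\mathcal E$. From $\Pi\mathcal L=\Pi$ we get $\Pi R_0H=0$, so $\Pi R_0=M\iota^\top$ for some $M$.

At the fixed point $z^*$, the frozen value advances from one pair to the next by

$$d_b^*+\rho^mz^*=\frac{\beta}{1-\rho}\Big(1+\bar c-\frac{3\bar c\rho^m}{1-c^2\rho^{m-1}}\Big).$$

A sweep advances $\Pi U$ by three times this amount, and also by $M\iota^\top\iota\beta=3M\beta$. Substituting the two values of $c$ gives (6). With $k=2^m$, we have $\operatorname{Re}\mu=3-3\frac{k+1}{k^2+1}>0$ and $\operatorname{Im}\mu=-1+3\frac{k-1}{k^2+1}<0$. □

### 2.3 Reduced dynamics

**Lemma 3** *Let $g$ be a quartic form on $\mathbb R^d$ with rational coefficients. There are a rational tensor of the form (3), an integer $t\ge1$, a norm $\|\cdot\|$ on $\mathcal E$ and a constant $C_0>0$ with the following property. Write $U=t\,\iota X+e$ with $e\in\mathcal E$. If $X$ is sufficiently small and $\|e\|\le C_0|X|^3$, then the same inequality holds after a sweep, and*

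$$X^+=X+M\nabla g(X)+O(|X|^4),\qquad f(U)=t^2g(X)+O(|X|^5).\tag{7}$$

*Proof* Write $g(X)=\langle X\otimes X,\mathsf G(X\otimes X)\rangle$ with $\mathsf G$ rational and symmetric. For large $t$, we can factor $\frac34I+2t^{-2}\mathsf G=K^\top K$ over $\mathbb Q$. Take $\mathbf h(u_1,u_2)=K(u_1\otimes u_2)$. By (5), $f_4(\iota X)=t^{-2}g(X)$.

A sweep consists of finitely many exact maximizations of $f$ over one or two factors. For $m=\infty$ this holds near $v^*$ because the largest singular value of $E$ is simple and the current vectors are near its singular vectors. The relevant blocks of $H$ are invertible. By the implicit function theorem and Taylor's formula, each maximization has the form $U^+=U+R(U)\nabla f(U)$, where $R$ is analytic and $R(0)$ is the inverse of that block, padded with zeros. The change from $\zeta$ to $\eta$ is tangent to the identity, so it preserves this form and $R(0)$.

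Moreover, $\nabla f(U^+)=(I+\bar H R)\nabla f(U)$, where the averaged Hessian $\bar H$ equals $-H$ at the origin. Hence the whole sweep has the same form, with $R(0)=R_0$. Since $HU=He$, we obtain from (4)

$$U^+=\mathcal LU+R_0\nabla f_4(U)+O(|U|^4+|U||e|).\tag{8}$$

Choose a norm on $\mathcal E$ in which $\mathcal L$ has norm $\vartheta<1$. If $\|e\|\le C_0|X|^3$, applying $\Pi$ to (8) gives the first formula in (7), and (4) gives the second. The other component of (8) gives

$$\|e^+\|\le(\vartheta C_0+C+CC_0|X|)\,|X|^3$$

for small $X$, with $C$ independent of $C_0$. As $|X^+|=|X|(1+O(|X|^2))$, any $C_0>2C/(1-\vartheta)$ works. □

## 3 Construction

It remains to choose $g$. The size of $X$ will decrease slowly while its direction runs a machine. If the machine halts, the direction will move to a place where $g>0$. The objective then exceeds its value at $v^*$ and can never return to it.

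### 3.1 A flow that computes

We need a simulation that tolerates errors in all initial values, including those of the auxiliary variables. Fix a computably enumerable set $\mathcal K\subset\mathbb N$.

**Lemma 4** *There are a product $\Sigma=S^{b}\times S^1$ of unit spheres, a rational polynomial vector field $F$ tangent to $\Sigma$, a computable sequence $x^{(n)}\in\Sigma$ and a constant $C$ with the following properties. Let $\varphi$ be the first coordinate on $S^1$, and let $\mathcal U_n\subset\Sigma$ be the closed ball of radius $e^{-C(n+1)}$ about $x^{(n)}$.*

1. *The derivative of $\varphi$ along $F$ is positive wherever $\frac12\le\varphi\le\frac34$.*
2. *We have $\varphi(x^{(n)})=-\frac14$, and $\varphi\ge-\frac13$ on every forward orbit from $\mathcal U_n$.*
3. *On every such orbit, $\varphi\le0$ forever if $n\notin\mathcal K$, and eventually $\varphi>\frac12$ if $n\in\mathcal K$.*

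*Proof* Take a counter machine that halts on input $n$ exactly when $n\in\mathcal K$ [16]. Record its configuration as an integer vector $z$, consisting of the counters and one 0–1 flag for each instruction. Let the first entry be the halting flag. A step adds to $z$ a vector $\Delta$ with entries in $\{-1,0,1\}$ that depends only on the 0–1 pattern of positive entries of $z$, and $\Delta=0$ after halting. Extend $\Delta$ multi-affinely to the unit cube. Let $z^0,z^1,\dots$ be the run on input $n$.

With $\sigma(h)=1/(1+e^{-h})$, consider the system

$$\begin{aligned}&\dot G=1,\qquad\dot\xi_1=-\xi_2,\qquad\dot\xi_2=\xi_1,\qquad\dot\psi=(A_1-\tfrac12)\psi,\\ &\dot{\tilde A}=G\beta_+\,(A+\Delta(\alpha)-\tilde A),\qquad\dot A=G\beta_-\,(\tilde A-A),\end{aligned}\tag{9}$$

where $\alpha_j=\sigma(G(A_j-\frac12))$ and $\beta_\pm=\sigma(G(\pm\xi_2-\frac12))$. Start from $G=G_0$, $\xi=(1,0)$, $\psi=\frac1{10}$ and $A=\tilde A=z^0$, where $G_0$ is a large integer.

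Treat each gate $\gamma=\sigma(h)$ as a new variable satisfying $\dot\gamma=\gamma(1-\gamma)\dot h$. This gives a rational polynomial system $\dot p=P(p)$ on some $\mathbb R^b$, with computable initial points $p^{(n)}$. Consider any solution starting within $e^{-C(n+1)}$ of $p^{(n)}$, with $C$ large in terms of $G_0$. Each gate then equals $\sigma(h+h_0)$ for a constant $|h_0|\le1$, and the other initial values are off by at most $1/100$. The equation for $\tilde A-A$ shows that $\|\tilde A-A\|_\infty\le1$ at all times. So the solution is global, and all variables except $\psi$ grow at most polynomially.

Put $G_j=G_0+2\pi j$ and $\epsilon_j=G_je^{-G_j/4}$. Suppose that $\|A(2\pi j)-z^j\|_\infty\le\frac1{10}$. On $[2\pi j,2\pi j+\pi]$ we have $\beta_-\le e^{1-G/4}$, so $A$ moves by $O(\epsilon_j)$. Hence $\alpha$ is within $O(\epsilon_j)$ of the pattern of $z^j$. On the middle third of this interval, $\beta_+\ge\frac12$. Therefore $\tilde A$ ends within $O(\epsilon_j)$ of $A(2\pi j)+z^{j+1}-z^j$. On the next half period, in the same way, $\tilde A$ moves by $O(\epsilon_j)$ and $A$ relaxes to within $O(\epsilon_j)$ of it.

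The implied constants depend only on the machine. For large $G_0$ the accumulated error stays below $\frac1{10}$, which closes the induction. During each period, $A$ also stays within $\frac14$ of the segment from $z^j$ to $z^{j+1}$. Thus, if $n\notin\mathcal K$, then $A_1\le\frac14$ and $0<\psi\le\frac15$ forever. If $n\in\mathcal K$, then eventually $A_1\ge\frac34$, and $\psi$ grows exponentially.

Now map $p$ to $\mathbf z=(1,p)/|(1,p)|\in S^b$. Let $\hat P(\mathbf z)$ be the homogenization of $(0,P)$. The field $\hat P-\langle\mathbf z,\hat P\rangle\mathbf z$ has the same forward orbits, traversed more slowly. The coordinate $\hat\psi$ of $\mathbf z$ corresponding to $\psi$ stays at most $\frac15$ if $n\notin\mathcal K$, and tends to $1$ otherwise.

Finally, on the circle with coordinates $(\varphi,\tilde\varphi)$, use the field $J\cdot(\tilde\varphi^2,-\varphi\tilde\varphi)$ with $J=32\varphi^2+\hat\psi-\frac12$, starting at $\varphi=-\frac14$. The derivative of $\varphi$ is $(1-\varphi^2)J$. We have $J\ge\frac12$ whenever $|\varphi|\ge\frac14$. Also $J<0$ if $\varphi=0$ and $\hat\psi\le\frac15$, while $J\ge\frac14$ if $\hat\psi\ge\frac34$. All three assertions follow, after enlarging $C$. □

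Multiplying $F$ by a positive rational number preserves these properties. We take this number so small that $\|DF\|\le\frac1{16}$ on $\Sigma$, and may decrease it once more in the next lemma.

### 3.2 Embedding of the flow

Fix an integer $k\ge\max(4,2\deg F)$, and put

$$y(x)=(1,x,x^{\otimes2},\dots,x^{\otimes k}),\qquad y'=Dy(x)F(x).$$

Write $Y=(Y_0,\dots,Y_k)$ for a general vector in the space containing $y$. Every polynomial in $x$ of degree at most $k$ is a linear function of $y(x)$.

**Lemma 5** *Let $F$ be scaled to be sufficiently small. For some $N$, there are rational real-linear coordinates $V=(Y,Z)$ on $\mathbb C^N$ and a rational quartic form $g_1(Y)$ with the following property. In these coordinates the operator $\mu\nabla$ becomes $\hat M\nabla_V$, where $\hat M+\hat M^\top$ is positive definite, and*

$$\hat M\nabla_Vg_1=(y'-y,\,0)\quad\text{at }V=(y(x),0),\ x\in\Sigma.\tag{10}$$

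*Proof* Choose a rational matrix $L$ and a rational vector $\mathbf n$ with $Ly=F$ and $\langle\mathbf n,y\rangle=|F|^2$. On $\Sigma$ we have $|x|^2=2$ and $\langle x,F\rangle=0$. Put $c_0=|y|^2=\sum_{j=0}^k2^j$ and $c_1=\sum_{j=1}^kj2^{j-1}$. Define the cubic form

$$\Theta(Y)=\sum_{j=1}^k\sum_{l=1}^j\langle Y_j,\;Y_{j-1}\otimes_lLY\rangle,$$

where $\otimes_l$ inserts a vector in the $l$-th slot. At $Y=y(x)$, the form vanishes, and differentiating its three arguments contributes $y'$, $0$ and $c_1L^\top x$, respectively. Set

$$g_1=Y_0\Theta-\tfrac12Y_0^2\big(|Y|^2+c_1|LY|^2\big)+\tfrac{c_1}{3}Y_0^3\langle\mathbf n,Y\rangle+\tfrac{c_0}4Y_0^4 .$$

At $y(x)$, differentiating the displayed powers of $Y_0$ contributes $0-(c_0+c_1|F|^2)+c_1|F|^2+c_0=0$. The remaining terms give

$$\nabla g_1(y)=y'-y-c_1L^\top(F-x)+\tfrac{c_1}3\mathbf n=B(y'-y),\tag{11}$$

where $BY:=Y-c_1L^\top Y_1-\frac{c_1}3Y_0\mathbf n$.

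The constant matrix $B$ tends to $I$ as $F$ is scaled down. Let $B_+$ and $B_-$ be its symmetric and skew-symmetric parts, and write $\mu^{-1}=a+ia'$. By Lemma 2, $a>0$ and $a'\ne0$. For small $F$, the Hermitian matrix $B_+/a-iB_-/a'$ is positive definite, so it equals $C^*C$ for a matrix $C$ over $\mathbb Q(i)$. Let $N$ be the number of rows of $C$. Regarding $C$ and $\mu$ as real-linear maps, we have $C^\top\mu^{-1}C=B$.

Let the columns of $C'$ be a rational basis of the orthogonal complement of the range of $\mu^{-1}C$. Since $B_+$ is positive definite, $S=[C,C']$ is invertible. Write points of $\mathbb C^N$ as $SV$. Then $\hat M=(S^\top\mu^{-1}S)^{-1}$ has positive definite symmetric part, and $\hat M^{-1}(Y,0)=(BY,0)$. Now (10) follows from (11). □

By (10), the cone over $y(\Sigma)$ is invariant under the field $\hat M\nabla_Vg_1$. Its points shrink while their directions follow $F$. We next make the cone attracting and provide a way out of it.

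Let $\mathbf q(V)$ be the vector of the quadratic forms

$$Y_0Z,\qquad Y_0Y_{j+1}-Y_j\otimes Y_1\quad(1\le j<k),\qquad |Y_1^{(1)}|^2-Y_0^2,\qquad|Y_1^{(2)}|^2-Y_0^2,$$

where $Y_1^{(1)},Y_1^{(2)}$ are the parts of $Y_1$ belonging to the two spheres. On the hyperplane $Y_0=1$, define $x\in\Sigma$ by normalizing these two parts. Then $(x,\mathbf q)$ are smooth coordinates on the part of the hyperplane where $|\mathbf q|$ is small, and $\mathbf q=0$ exactly at the points $(y(x),0)$.

Put $\chi=4\varphi^4-\frac12$, and choose a rational linear form $\ell$ with $\ell(y)=\chi-1$. With $w$ denoting the last coordinate of $\mathbb R^d=\mathbb C^N\times\mathbb R$, define

$$g=g_1(Y)-\frac\kappa2|\mathbf q(V)|^2+\frac1\nu\Big(\frac12w^2Y_0\,\ell(Y)+\frac\Lambda4w^4\Big).\tag{12}$$

The positive integers $\kappa$ and $\Lambda$ are chosen below, in this order.

### 3.3 Undecidability of the limit

**Theorem 1** *Fix $m\in\{1,2,\dots,\infty\}$ and a computably enumerable set $\mathcal K$. There are an order-3 tensor $T$ with rational entries, numbers $\delta>0$ and $n_0$, and a computable sequence $v^{(n)}$ of triples of rational unit vectors, such that the following holds for the rank-one sweeps, for every $n\ge n_0$ and every start within $2^{-n^3}$ of $v^{(n)}$.*

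1. *If $n\notin\mathcal K$, the iterates converge to $v^*$ and $\lambda_\infty=1$.*
2. *If $n\in\mathcal K$, then $\lambda_\infty\ge1+\delta$.*

*Proof* Let $T$ be the tensor that Lemma 3 assigns to (12).

*Step 1: equations for the direction.* Put $r=Y_0$, $\theta=V/r$, $\omega=w/r$ and $\varrho=|\mathbf q(\theta)|$. Assign to sweep $s$ the time $\tau_s=\sum_{j<s}r_j^2$, and interpolate $(\theta,\omega,\log r)$ linearly. Let $\Psi=\hat M\nabla_Vg(\theta,\omega)$, and let $\Psi_0$ be its $Y_0$-component. Note that $\Psi$ does not involve $\Lambda$. While $\varrho$, $\omega$ and $r>0$ are small, (7) and homogeneity give

$$\begin{aligned}\theta'&=\Psi-\Psi_0\theta+O_\Lambda(r),\qquad(\log r)'=\Psi_0+O_\Lambda(r),\\ \omega'&=(\ell(\theta)-\Psi_0)\,\omega+\Lambda\omega^3+O_\Lambda(r).\end{aligned}\tag{13}$$

Primes denote derivatives in $\tau$, and only the constants in $O_\Lambda$ depend on $\Lambda$. In particular,

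$$\mathbf q'=D\mathbf q\,\hat M\nabla_Vg_1-\kappa\,D\mathbf q\,\hat M\,D\mathbf q^\top\mathbf q-2\Psi_0\mathbf q+O(\omega^2)+O_\Lambda(r).$$

By (10), the first term vanishes when $\varrho=0$, so it is $O(\varrho)$ independently of $\kappa$. Since $D\mathbf q$ is onto, the inner product of the second term with $\mathbf q$ is at most $-c\kappa\varrho^2$ for some fixed $c>0$. Also $\Psi_0=-1+O(\kappa\varrho+\omega^2)$. We can therefore fix $\kappa$ so that, for all sufficiently small $\varrho>0$ and $\omega$,

$$\varrho'\le-\varrho+O(\omega^2)+O_\Lambda(r).\tag{14}$$

*Step 2: choice of constants.* For parameters $\omega_*,\varepsilon>0$, consider the region

$$\mathcal D=\{\varrho\le\omega,\quad0<r\le\varepsilon\omega,\quad\omega\le\omega_*\}.$$

There $\Psi=(y'-y,0)+O(\omega)$ by (10), and the terms $O_\Lambda(r)$ are $O_\Lambda(\varepsilon\omega)$. Take $\omega_*$ small independently of $\Lambda$, and $\varepsilon$ small depending on $\Lambda$. Then (13) and (14) give, in $\mathcal D$,

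$$\begin{aligned}|x'-F(x)|&\le C_1\omega,&\varrho'&\le-\varrho+\tfrac1{16}\omega,\\ |(\log\omega)'-\chi-\Lambda\omega^2|&\le\tfrac1{16},&|(\log r)'+1|&\le\tfrac1{16},\end{aligned}\tag{15}$$

with $C_1$ independent of $\omega_*$ and $\Lambda$. By part 1 of Lemma 4, we can also require $\omega_*$ to be so small that $\varphi'$ has a positive lower bound in $\mathcal D$ wherever $\frac12\le\varphi\le\frac34$. With $\omega_*$ fixed, choose $\Lambda$ so that

$$g(\theta,\omega)\ge1\quad\text{whenever }\varrho\le\omega_*\text{ and }\omega_*/2\le\omega\le\omega_*.\tag{16}$$

This fixes $T$.

Now let $\varepsilon=2^{-n^2}$, and consider the point given by

$$e=0,\qquad\theta=(y(x^{(n)}),0),\qquad\omega=\varepsilon,\qquad r=\varepsilon^2/2.$$

It is computable from $n$. Rational points are dense on spheres, so we can compute a triple $v^{(n)}$ within $2^{-n^3}=\varepsilon^n$ of it. For a start as in the theorem, the quantities $e,\theta,\omega,r$ differ from the displayed values by $O(\varepsilon^{n-2})$. For large $n$, such a start lies in $\mathcal D$ and satisfies the hypothesis of Lemma 3, which persists as long as the orbit stays in $\mathcal D$.

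Since $\chi\ge-\frac12$, we have $(\log\omega)'\ge-\frac9{16}$ in $\mathcal D$. Hence $r/\omega$ decreases, and $\varrho'<\omega'$ whenever $\varrho=\omega$. The orbit can thus leave $\mathcal D$ only through $\omega=\omega_*$. If it never leaves, then $\tau_s\to\infty$. Indeed, otherwise $\log r_s$ would be bounded by (15), while $\sum r_s^2<\infty$.

*Step 3: the simulation.* Let $[0,\tau_*)$ be the maximal interval on which the orbit is in $\mathcal D$ and $|\varphi|<\frac12$. There $\chi\le-\frac14$, so for large $n$, (15) gives

$$\omega(\tau)\le2\varepsilon e^{-\tau/8}.$$

Thus $\tau_*$ can be finite only if $|\varphi(\tau_*)|=\frac12$. Let $\phi_\tau$ be the flow of $F$. Because $\|DF\|\le\frac1{16}$,

$$\Big|\frac d{d\tau}\phi_{-\tau}(x(\tau))\Big|\le e^{\tau/16}\,|x'-F(x)|\le2C_1\varepsilon e^{-\tau/16}.$$

So $\phi_{-\tau}(x(\tau))$ stays within $O(\varepsilon)$ of $x^{(n)}$. For large $n$ this implies

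$$x(\tau)\in\phi_\tau(\mathcal U_n)\qquad(0\le\tau<\tau_*).\tag{17}$$

*Step 4: the two outcomes.* If $n\notin\mathcal K$, then (17) and Lemma 4 keep $\varphi$ in $[-\frac13,0]$. Hence $\tau_*=\infty$ and $r\to0$, which proves part 1.

Let $n\in\mathcal K$. The set $\{\varphi>\frac12\}$ is open and forward invariant under $F$, so by compactness it contains $\phi_\tau(\mathcal U_n)$ for some $\tau$. By (17), $\tau_*$ is finite, and $\varphi(\tau_*)=\frac12$ by part 2 of Lemma 4. If the orbit stayed in $\mathcal D$ forever, $\varphi$ would rise to $\frac34$ and never fall below it. There $\chi>\frac34$, so $\omega$ would grow exponentially, a contradiction.

Thus $\omega$ reaches $\omega_*$. A sweep changes $\omega$ by $O(r^2)$, so at the last iterate before this happens, $\omega\in[\omega_*/2,\omega_*]$. By (7) and (16), that iterate has

$$f=t^2r^4\big(g(\theta,\omega)+O(r)\big)>0.$$

Hence $\lambda_\infty>1$. By Lemma 1, $\lambda_\infty\ge1+\delta$ for some $\delta>0$ depending only on $T$. □

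**Corollary 1** *For every $m\in\{1,2,\dots,\infty\}$ there are a rational order-3 tensor and a rational $\delta>0$ for which the rank-one sweeps have the following properties.*

1. *No algorithm approximates $\lambda_\infty$ within $\delta/3$ for all rational starts.*
2. *No computable function $s(v)$ of the rational start $v$ guarantees $\lambda_\infty-\lambda_{s(v)}\le\delta/2$.*
3. *For independent uniform starting vectors, $\mathbb E(\lambda_\infty-\lambda_s)\to0$, but no computable function $s(j)$ satisfies $\mathbb E(\lambda_\infty-\lambda_{s(j)})\le2^{-j}$ for all $j$.*

*Proof* Apply Theorem 1 to an undecidable $\mathcal K$. Part 1 is immediate.

The sweep is a semialgebraic map defined over $\mathbb Q$. This includes $m=\infty$, where the limit of $v_b$ is its normalized projection on the highest eigenspace of $E^\top E$ to which it is not orthogonal. By Tarski's theorem [18], we can decide for a given $s$ whether $\lambda_s>1$ at a given rational start, or somewhere in a given rational ball. In part 2, we would have $n\in\mathcal K$ exactly when $\lambda_{s(v)}>1$ for $v=v^{(n)}$, for all large $n$. This is impossible.

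The convergence in part 3 follows from bounded convergence. For large $n$, the ball in Theorem 1 has probability at least $2^{-n^4}$, and $2^{-n^5}<\delta\,2^{-n^4}$. If $s(j)$ existed, then $n\in\mathcal K$ would hold exactly when $\lambda_{s(n^5)}>1$ somewhere in that ball. This is again impossible. □

## 4 Examples

The first three examples show that the obstruction is not caused by a small gap, by rank one, or by the singularity of $W$. The last shows where the construction stops.

**Example 1** Take the $j$-th Kronecker power of $T$ and of each starting vector. The updates (2) preserve this product structure, and the objective becomes $\lambda^j$. Hence, for any constant $R>1$, there is a rational tensor for which the alternatives $\lambda_\infty=1$ and $\lambda_\infty\ge R$ cannot be told apart from the start.

**Example 2** For multilinear rank $(q,q,q)$, take the direct sum of $T$ and the diagonal tensor with $q-1$ unit entries. Start from the factors $\operatorname{diag}(v_a,I_{q-1})$. The matrix whose polar factor is taken in (1) is $\operatorname{diag}(\lambda Ev_b,I_{q-1})$. So the sweeps reproduce (2), and the squared norm of the core tensor is $\lambda^2+q-1$. Its limit is undecidable as well.

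**Example 3** The analysis in [6] assumes that $W$ is positive definite. This can be arranged for finite $m$. Add a fourth mode, left uncompressed, whose slices are $T$ and $\gamma$ times each coordinate tensor. Every inner problem then has $W=\operatorname{vec}(E)\operatorname{vec}(E)^\top+\gamma^2I$, and $v_a$ is replaced by the normalization of $\lambda Ev_b+\gamma^2v_a$.

The new vector lies on the arc from $v_a$ to $Ev_b/|Ev_b|$. So $\lambda$ increases by at least $\frac12\lambda|v_a^+-v_a|^2$, and Lemma 1 holds. In the affine coordinates of (3), each step is the old step multiplied by an analytic factor equal to $1/(1+\gamma^2)$ at $v^*$. For a small rational $\gamma>0$ depending only on $m$, Lemma 2 therefore holds by continuity, with nearby values $\mu\in\mathbb Q(i)\setminus\mathbb R$ and $\nu\in\mathbb Q$. Nothing else about the steps was used, so Theorem 1 holds for these sweeps too.

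**Example 4** Let $W=\Omega^\top\Omega$ be fixed, where $\Omega$ is the mode-3 unfolding of the tensor (3). In rank one, (1) then amounts to single-factor updates in the order $3,1,3,2$. Eliminating $u_3$ from the linear model gives

$$u_1\leftarrow\rho u_1+(1-\rho)u_2,\qquad u_2\leftarrow\rho u_2+(1-\rho)u_1.$$

The coefficients are real, so the analogue of $\mu$ is real and the proof of Lemma 5 fails. We do not know whether the limit of (1) with a fixed positive definite $W$ is computable.

## 5 Conclusion

Cycling through three factors produces a nonsymmetric metric along the flat directions of a degenerate critical point. An explicit quartic form uses this asymmetry to make the direction of the error follow a prescribed polynomial flow, accurately enough to run a counter machine indefinitely. Consequently, for every number of inner steps there is a rational order-3 tensor on which the sweeps admit no computable prediction of the limit value, no computable iteration bound and no computable mean rate. Guarantees of these kinds for the two-factor method need further assumptions on the tensor.
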